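# A Short Proof of Finite-Time Convergence for Observer-Based Signed Gradient Descent under a Sharp Gain Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Santilli, Marino and Gasparri stated that a signed gradient descent, fed by adaptive 2-hop observers, minimizes a sum of locally coupled strictly convex functions in finite time. Their statement leaves the initial observer gains unrestricted, and we show that in this form it is false. We prove it under one added condition, which can be met by initialization: every gain used to estimate the state of an agent reaches the descent gain of that agent. The protocol is unchanged, the undirected graph is arbitrary, and the costs need only be differentiable and strictly convex, with a global minimizer. The proof is elementary and consists of a two-line estimate for the observers and one geometric lemma for the descent. A three-agent example with strongly convex costs shows that the gain threshold cannot be lowered by any constant factor, even for a single gain.**

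## I. Introduction

When the cost of each agent depends on the states of its neighbors, a gradient method needs information from two hops away. Santilli, Marino and Gasparri [1] supply this information through an adaptive version of the observer in [2]. Their main result [1, Theorem 2] states that the resulting signed gradient descent reaches the optimum in finite time. The argument first shows that the estimates become exact and then treats the descent with exact information.

Each step has a gap. In the first, the decay coefficient in [1, eq. (20)] involves the smallest adaptation rate, which is not bounded away from zero. In the second, a theorem of Cortés [3] is invoked on the ground that strict convexity makes the Hessian positive definite, which fails for $x^4$.

Finite-time convergence of the signed flow is also known under a Polyak–Łojasiewicz inequality [4], [5]. For convex functions with bounded sublevel sets, [5] obtains exponential decay of the cost. Since the speed of the flow is bounded above and below until arrival, finite time amounts to finite length. Length bounds go back to Manselli and Pucci [6] for Euclidean steepest descent, and they hold for bounded self-contracted curves in any finite-dimensional norm [7], [8]. Such curves never move away from a point that they visit later. Signed descent, however, can move away from the minimizer in both the Euclidean and the maximum norm [9], and some relaxations of self-contractedness allow infinite length [10].

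This work makes three contributions.

- We prove the theorem of [1] under a condition on the gains (Theorem 2). The observer analysis needs neither the adaptation terms in the Lyapunov function of [1] nor any result of [2]. If the Hessian at the optimum is positive definite, the descent also takes only a few lines (Remark 1).
- We cover all differentiable strictly convex costs through Lemma 2. Averaging over linear functionals is the idea behind the mean-width arguments of [6], [7]. Here it is combined with an induction on the dimension, which removes the need for self-contractedness. We know of no earlier proof in this generality.
- We show that the gain condition cannot be dropped or weakened by a constant factor (Theorem 3). Our theorem therefore has one hypothesis more than the statement in [1], which cannot be proved as written.

## II. Preliminaries

### A. Agents and Network

Consider $n$ single integrators with states $x_i\in\mathbb R^d$, stacked in $\boldsymbol x\in\mathbb R^{nd}$, on an undirected graph. Let $\mathcal N_i^1$ be the set of neighbors of $i$, and let $\bar{\mathcal N}_i^k$ be the set of agents at distance at most $k$ from $i$. Agent $l$ keeps an estimate $\hat x_{l,i}$ of $x_i$ for each $i\in\bar{\mathcal N}_l^2$. These estimates form the vector $\hat{\boldsymbol x}_l$.

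We write $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval. The map $\operatorname{Sign}$ is the componentwise sign, with $\operatorname{Sign}(0)=[-1,1]$.

### B. Problem Setting

The global cost is
$$J(\boldsymbol x)=\sum_{i=1}^n J_i\big(\{x_j\}_{j\in\bar{\mathcal N}_i^1}\big).$$
Its partial gradient $\nabla_{x_i}J$ depends only on the states indexed by $\bar{\mathcal N}_i^2$.

**Assumption 1.** Each $J_i$ is differentiable and strictly convex in its arguments, and $J$ has a minimizer $\boldsymbol x^\star$.

Then $J$ is strictly convex and $\boldsymbol x^\star$ is unique. Moreover, $J$ is $C^1$, as is every differentiable convex function on $\mathbb R^{nd}$ [11, Corollary 25.5.1].

**Problem 1.** Ensure that $\boldsymbol x(t)=\boldsymbol x^\star$ for all sufficiently large $t$.

## III. Observer-Based Signed Gradient Descent

For $l\in\bar{\mathcal N}_i^2$, define
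$$y_{l,i}=\mathbf 1_{\{l=i\}}(x_i-\hat x_{i,i})+\sum_{j\in\mathcal N_l^1\cap\bar{\mathcal N}_i^2}(\hat x_{j,i}-\hat x_{l,i}).\tag{1}$$
Written block by block, the protocol in [1, eqs. (7)–(9), (13)] is
$$\dot x_i\in-c_i\operatorname{Sign}\big(\nabla_{x_i}J(\hat{\boldsymbol x}_i)\big),\qquad \dot{\hat x}_{l,i}\in\theta_{l,i}\operatorname{Sign}(y_{l,i}),\qquad \dot\theta_{l,i}=\|y_{l,i}\|_1,\tag{2}$$
with constants $c_i>0$.

A *solution* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (2) almost everywhere. This includes all Filippov solutions, which exist from every initial condition because the vector field is measurable and has at most linear growth [12]. Relations involving derivatives are understood almost everywhere.

**Assumption 2.** At some time $t_0\ge0$, we have $\theta_{l,i}(t_0)\ge c_i$ for all $i$ and all $l\in\bar{\mathcal N}_i^2$.

The choice $\theta_{l,i}(0)=c_i$ guarantees this. It requires relaying each $c_i$ over two hops, once, and the threshold does not depend on the graph.

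### A. Finite-Time Convergence of the Observers

We use a standard sliding-mode estimate, whose quadratic form also appears in [1].

**Lemma 1.** *Let $M$ be symmetric positive definite, let $r,p$ be locally absolutely continuous, and put $y=M(r-p)$. Let $\gamma\ge0$. Suppose that, for each component $k$,*
$$\dot p_k\in a_k(t)\operatorname{Sign}(y_k),\qquad a_k(t)\ge|\dot r_k|+\gamma\quad\text{whenever }y_k\neq0.$$
*Then the equality $p=r$ persists once it holds. If $\gamma>0$, it holds after a finite time.*

*Proof.* The function $V=(r-p)^TM(r-p)$ satisfies
$$\dot V=2\sum_k y_k(\dot r_k-\dot p_k)\le-2\gamma\|y\|_1\le-2\gamma\sqrt{\lambda_{\min}(M)\,V}.$$
So $V$ is nonincreasing, and while $V>0$ its square root decreases at rate at least $\gamma\sqrt{\lambda_{\min}(M)}$. □

**Theorem 1.** *Along every solution of (2) that satisfies Assumption 2, all estimates are exact after a finite time.*

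*Proof.* Fix $i$. Let $p$ stack the estimates $\hat x_{l,i}$, $l\in\bar{\mathcal N}_i^2$, and let $r$ stack as many copies of $x_i$. By (1), the vectors $y_{l,i}$ stack to $M(r-p)$, where $M$ is the symmetric matrix with
$$e^TMe=\|e_i\|^2+\sum_{\{j,l\}}\|e_j-e_l\|^2.$$
The sum runs over the edges inside $\bar{\mathcal N}_i^2$. This subgraph is connected, so $M$ is positive definite.

Each component of $\dot r$ is at most $c_i$ in absolute value. For each $l$, either $y_{l,i}$ vanishes on $[t_0,\infty)$, or the nondecreasing gain $\theta_{l,i}$ eventually exceeds $c_i$ by a fixed positive margin. Hence Lemma 1 applies, from some time on, with $\gamma>0$. □

### B. Finite-Time Convergence of the Descent

In the next lemma, $g$ plays the role of the normalized gradient. The slack in condition (b) is there to make the induction work.

**Lemma 2.** *For every $N\ge1$ and $c\in(0,1]$ there is $\kappa=\kappa(N,c)\in(0,c]$ with the following property. Let $I$ be a compact interval, let $x:I\to\mathbb R^N$ be 1-Lipschitz, and let $g:I\to\mathbb R^N$ be continuous with $\|g\|\le1$. Put*
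$$D(s,t)=g(t)^T\big(x(s)-x(t)\big).$$
*Suppose that*

*(a) $g^T\dot x\le-c$ almost everywhere;*

*(b) $D(s,t)\le\kappa(s-t)$ whenever $s\ge t$.*

*Then $\max_{I\times I}D\ge\kappa|I|$.*

*Proof.* We may assume $|I|>0$. If $N=1$, then $|g|\ge c$, so $g$ has constant sign. The derivative $\dot x$ has the opposite sign and $|\dot x|\ge c$. Thus $D(\min I,\max I)\ge c^2|I|$, and $\kappa=c^2$ works.

For $N\ge2$, set
$$\alpha=\kappa(N-1,c/2),\qquad \eta=\frac{\alpha}{2N+2},\qquad \beta=\Big(\frac{\eta^2}{4}\Big)^N,\qquad \kappa=\frac{\alpha\beta}{24}.$$

*Step 1: cut $I$ into pieces on which $g$ is close to a hyperplane.* For a closed subinterval $I'$, let
$$w(I')=\min_{\|e\|=1}\ \max_{t\in I'}|e^Tg(t)|.$$
By uniform continuity of $g$, this quantity is continuous in the endpoints of $I'$ and is less than $\eta$ on all sufficiently short intervals. We can therefore cut $I$, from left to right, into finitely many intervals $I_1,\dots,I_m$ with $w(I_j)=\eta$ for $j<m$ and $w(I_m)\le\eta$.

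On $I_j$, project $x$ and $g$ onto $e^\perp$, where $e$ attains $w(I_j)$. This changes $g^T\dot x$ by at most $\eta$ and $D(s,t)$ by at most $\eta|s-t|$. Since $\eta\le c/2$ and $\kappa+\eta\le\alpha$, the induction hypothesis applies to the projections. It gives $s_j,t_j\in I_j$ with
$$D(s_j,t_j)\ge(\alpha-\eta)|I_j|.\tag{3}$$
If $|I_m|\ge|I|/2$, this finishes the proof. So assume $\sum_{j<m}|I_j|\ge|I|/2$.

*Step 2: find one vector shared by many pieces.* Let $j<m$. Since $w(I_j)=\eta$, for every proper subspace some value of $g$ on $I_j$ lies at distance at least $\eta$ from it. Choose $t_{j1},\dots,t_{jN}\in I_j$ so that each $g(t_{jk})$ is at distance at least $\eta$ from the span of its predecessors. The parallelepiped
$$Q_j=\Big\{g(t_j)+\sum_{k=1}^N\lambda_k\,g(t_{jk}):\ 0\le\lambda_k\le\eta\Big\}$$
has volume at least $\eta^{2N}$. It lies in $[-2,2]^N$ because $N\eta\le1$, so it fills at least a fraction $\beta$ of that cube. Averaging over the cube gives a vector $u$ with
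$$\sum_{j<m:\ u\in Q_j}|I_j|\ge\beta|I|/2.\tag{4}$$
Keep only these intervals, and renumber them $I_1,\dots,I_q$ from left to right.

*Step 3: sum around a cycle.* Write $u=g(t_j)+\sum_k\lambda_{jk}\,g(t_{jk})$ with $0\le\lambda_{jk}\le\eta$, and define
$$L_j(s)=D(s,t_j)+\sum_k\lambda_{jk}D(s,t_{jk}).$$
Each $L_j(s)$ equals $u^Tx(s)$ minus a constant. Hence, with $s_{q+1}=s_1$,
$$\sum_{j=1}^qL_j(s_j)=\sum_{j=1}^qL_j(s_{j+1}).\tag{5}$$

By (3) and $|D(s,t)|\le|s-t|$,
$$L_j(s_j)\ge(\alpha-\eta-N\eta)|I_j|=\alpha|I_j|/2.$$
By (4), the left side of (5) is therefore at least $\alpha\beta|I|/4=6\kappa|I|$.

The weights in $L_j$ are nonnegative and sum to at most 2. Since $\max D\ge0$, we get $L_q(s_1)\le2\max D$. For $j<q$, condition (b) gives
$$L_j(s_{j+1})\le2\kappa\,(s_{j+1}-s_j+|I_j|).$$
So the right side of (5) is at most $4\kappa|I|+2\max D$. Comparing the two bounds proves the lemma. □

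**Proposition 1.** *Let $J$ be $C^1$ and convex, with a unique minimizer $\boldsymbol x^\star$. Every solution of*
$$\dot x_i\in-c_i\operatorname{Sign}\big(\nabla_{x_i}J(\boldsymbol x)\big),\qquad i=1,\dots,n,\tag{6}$$
*equals $\boldsymbol x^\star$ after a finite time.*

*Proof.* Let $\underline c=\min_ic_i$ and $\bar c=(d\sum_ic_i^2)^{1/2}$. Then $\|\dot{\boldsymbol x}\|\le\bar c$ and
$$\frac{d}{dt}J(\boldsymbol x)=-\sum_ic_i\|\nabla_{x_i}J(\boldsymbol x)\|_1\le-\underline c\,\|\nabla J(\boldsymbol x)\|.\tag{7}$$
So the solution stays in its initial sublevel set. This set has finite diameter $\Delta$: the function $J-J(\boldsymbol x^\star)$ has a positive minimum on the unit sphere about $\boldsymbol x^\star$, and by convexity it grows at least linearly outside that sphere.

Suppose $\boldsymbol x(T)\ne\boldsymbol x^\star$. Since the cost is nonincreasing, the gradient does not vanish on $[0,T]$, and $g=\nabla J(\boldsymbol x)/\|\nabla J(\boldsymbol x)\|$ is continuous there. Apply Lemma 2 to $\boldsymbol x/\bar c$ and $g$, with $N=nd$ and $c=\underline c/\bar c$. Condition (a) is (7). Condition (b) holds because, for $s\ge t$,
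$$\nabla J(\boldsymbol x(t))^T\big(\boldsymbol x(s)-\boldsymbol x(t)\big)\le J(\boldsymbol x(s))-J(\boldsymbol x(t))\le0.$$
Thus $\kappa T\le\max D\le\Delta/\bar c$. It follows that $\boldsymbol x(t)=\boldsymbol x^\star$ for all $t>\Delta/(\kappa\bar c)$. □

**Theorem 2.** *Under Assumption 1, every solution of (2) that satisfies Assumption 2 solves Problem 1. In particular, if $\theta_{l,i}(0)\ge c_i$ for all $l,i$, this holds for all initial states and estimates.*

*Proof.* By Theorem 1, the state satisfies (6) from some time on. Apply Proposition 1. □

**Remark 1.** Lemma 2 can be skipped if $J$ is $C^2$ with positive definite Hessian at $\boldsymbol x^\star$. In that case the familiar argument of [4], [5] applies. On the initial sublevel set, $h=J-J(\boldsymbol x^\star)$ satisfies $h\ge\mu\|\boldsymbol x-\boldsymbol x^\star\|^2$ for some $\mu>0$. Convexity gives $h\le\|\nabla J\|\sqrt{h/\mu}$, so (7) yields $\dot h\le-\underline c\sqrt{\mu h}$.

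**Remark 2.** If the $c_i$ cannot be communicated, one may use $\dot\theta_{l,i}=\|y_{l,i}\|_1+\varepsilon$ with any $\varepsilon>0$. Every gain then eventually exceeds $c_i+1$, and the same proof gives finite-time convergence for all initial gains. The price is that the gains grow without bound.

## IV. Sharpness of the Gain Condition

**Theorem 3.** *For every $\rho\in(0,1)$ there is a connected three-agent instance, with $d=1$ and strongly convex $C^2$ local costs, and an initial condition with the following properties.*

- *All initial estimates are exact.*
- *$\theta_{l,i}(0)=c_i$ for every pair except $(l,i)=(3,1)$, and $\theta_{3,1}(0)>\rho^2c_1$.*
- *Every solution of (2) has $\boldsymbol x(t)\ne\boldsymbol x^\star$ for all $t$, and $\hat x_{3,1}(t)\ne x_1(t)$ for almost all $t$.*

Thus Theorems 1 and 2 of [1] both fail when the initial gains are unrestricted.

*Proof. Step 1: the instance.* Set
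$$b=\frac1{1-\rho^2},\qquad C=40b^4,\qquad Y=\frac{b-1}{C},$$
$$m(y)=\max\{b-C|y|,1\},\qquad \psi(y)=2\int_0^ym(\xi)\,d\xi.$$
Note that $2|y|\le|\psi(y)|\le2b|y|$. The odd $C^1$ map $y\mapsto\psi(y)-y$ has derivative in $[1,2b-1]$. Let $f$ be a primitive of its inverse. Then
$$J(\boldsymbol x)=f(x_1)+\tfrac12(x_2-2x_1)^2+\tfrac12(x_1-x_2+x_3)^2$$
is $C^2$ and strongly convex, with $\boldsymbol x^\star=0$.

Take the edges $\{1,2\}$ and $\{1,3\}$. Put $J_j=\nu(x_1^2+x_j^2)$ for $j=2,3$, and $J_1=J-J_2-J_3$. For small $\nu>0$, all three costs are strongly convex in their arguments.

Let $(c_1,c_2,c_3)=(1,2,2)$ and write $\theta=\theta_{3,1}$. Choose $0<a<\min\{\rho^2Y,(\rho-\rho^2)/2\}$, and start from
$$\boldsymbol x(0)=(a,2a,a),\qquad \theta(0)=\rho-2a>\rho^2,$$
with the remaining data as in the statement.

*Step 2: reduction to three variables.* Put
$$v=\hat x_{3,1},\qquad z=(x_1+v)/2,\qquad y=(x_1-v)/2.$$
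As long as $\theta\le1$, we have $|\dot x_1|,|\dot v|\le1$. Lemma 1 with $\gamma=0$ then gives the following facts in turn.

1. All estimates of $x_2$ and $x_3$ stay exact. Here $M$, $r$ and $p$ are as in Theorem 1.
2. $\hat x_{1,1}=\hat x_{2,1}=z$. Indeed, $(y_{1,1},y_{2,1})^T=M(r-p)$ with
$$M=\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad r=\begin{pmatrix}z\\z\end{pmatrix},\qquad p=\begin{pmatrix}\hat x_{1,1}\\ \hat x_{2,1}\end{pmatrix},$$
and $|\dot z|\le1$.
3. $x_2=3z-v$ and $x_3=3z-2v$. Indeed, agents 2 and 3 use the gradients $2x_2-x_3-3z$ and $x_3-x_2+v$. These form $-M(r-p)$ with
$$M=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad r=\begin{pmatrix}3z-v\\3z-2v\end{pmatrix}=\frac12\begin{pmatrix}3x_1+v\\3x_1-v\end{pmatrix},\qquad p=\begin{pmatrix}x_2\\x_3\end{pmatrix}.$$
Moreover, $|\dot r_k|\le2$ and $p(0)=r(0)$.

Consequently $y_{3,1}=y$, and agent 1 uses the gradient
$$f'(z)+5z-3x_2+x_3=f'(z)-y.$$
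By the definition of $f$, this has the sign of $s=x_1-\psi(y)$. Writing $m=m(y)$, we obtain, for some $\sigma\in\operatorname{Sign}(s)$ and $\tau\in\operatorname{Sign}(y)$,
$$2\dot y=-\sigma-\theta\tau,\qquad \dot s=(m-1)\sigma+m\theta\tau,\qquad \dot\theta=|y|.\tag{8}$$

*Step 3: the pair $(s,y)$ never vanishes.* Let
$$A=|s|+\theta|\psi(y)|,\qquad \delta=\rho-\theta.$$
Initially $A=a$, $\delta=2a$ and $y=0$. Suppose that one of the inequalities
$$A>0,\qquad\delta>0,\qquad|y|<Y\tag{9}$$
first fails at a finite time $T$.

On $[0,T)$ we have $\rho^2<\theta<\rho$, and hence $m\theta>m-1\ge0$. By (8), $s\ne0$ forces $\dot y\ne0$, and $y\ne0$ forces $\dot s\ne0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Since $A>0$, it follows that $sy\ne0$ almost everywhere. Differentiating $A$, the terms in $\sigma\tau$ cancel:
$$\dot A=m(1-\theta^2)-1+y\psi(y)=b(\rho^2-\theta^2)-C(1-\theta^2)|y|+y\psi(y).\tag{10}$$
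In particular, $\dot A\ge-C|y|\ge-CA/(2\rho^2)$, so $A(T)>0$.

For the other two inequalities, note that $16b^2Y<1$, $1-\theta^2\ge1/b$ and $1-\theta\ge1/(2b)$. From (10) and (8),
$$\dot A\le2b\delta-(40b^3-1)|y|,\qquad \frac{d}{dt}(sy)\le2b|y|-\frac{|s|}{4b}.$$
The function $B=A+16b^2sy$ satisfies $2\rho^2|y|\le B\le2|s|+2b|y|$. Therefore
$$\frac{d}{dt}(B-\delta)\le2b\delta-4b|s|-(8b^3-2)|y|\le-2b(B-\delta).$$
Since $B(0)-\delta(0)=-a<0$, we obtain
$$2\rho^2|y(T)|\le B(T)<\delta(T)\le2a.$$
Thus $\delta(T)>0$ and $|y(T)|<a/\rho^2<Y$, contradicting the choice of $T$.

Hence (9) holds for all time, and $y\ne0$ almost everywhere. Finally, $\boldsymbol x(t)=0$ would give $v=x_2-x_3=0$, and so $A=0$, which is impossible. □

## V. Conclusions

The protocol of [1] reaches the minimizer in finite time, for all differentiable strictly convex local costs whose sum has one, provided each observer gain reaches the descent gain of the agent being estimated. The adaptation law alone does not guarantee finite-time convergence, and no smaller multiple of the descent gains can serve as a general threshold. The counterexample uses positive, unequal initial gains. We have not determined whether finite-time convergence always holds when all gains start at zero.
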